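# Spectral Calibration and Sharp Bounds for Individual Treatment Effects Under Temporal Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *spectral calibration*, an online method that covers the unobserved individual treatment effects in a randomised time series. Its finite-sample coverage and length bounds need neither stationarity nor mixing. For stationary data, the price of never seeing both potential outcomes is set by the *minimum* of a spectral density, not by the outcome variance. This gives the exact identified set for the variance of the effect in every stationary Gaussian model, and it can beat the best regression adjustment on the whole past and future by an unbounded factor. Suppose the effect happens to be constant and the outcome spectrum has minimum $\lambda$. Then the limiting length at level $\alpha\le1/3$ is at most $\frac83\sqrt{\lambda/\alpha}$, which is exactly minimax for every spectrum. The constant remains optimal for a *known Gaussian* observed law as the spectral minimum becomes deep. The proof extracts arbitrary bounded symmetric noise from a Gaussian vector on almost all coordinates.

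**Keywords:** individual treatment effects, partial identification, online prediction intervals, spectral density, knockoffs

## 1 Introduction

An interval for a treatment effect should cover that effect. Koukorinis and Silva (2026) take up this problem for time series. Their method, DR-ACI, covers a doubly robust pseudo-outcome under $\beta$-mixing. It leaves open finite-sample coverage of the latent effect, a theory under drift, and bounds on width. Behind these lies a more basic question: how short can a valid interval for the effect be when the data are dependent?

For independent units the obstacle is familiar. The joint law of the two potential outcomes is not identified, so intervals stay on the scale of the outcome noise even when every unit has the same effect. Dependence is usually treated as a further cost. We show that it can remove most of the obstacle, without any model for the dynamics.

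To see why, let the treatments $W_t$ be fair coins and write $\Delta_t=Y_t(1)-Y_t(0)$. For any constant $\tau$,

$$Y_t-\tau W_t=\tfrac12\{Y_t(0)+Y_t(1)-\tau\}+(W_t-\tfrac12)(\Delta_t-\tau).$$

The last term is white noise of power $\frac14\mathbb E(\Delta_t-\tau)^2$, uncorrelated with the first. Heterogeneity therefore adds power at every frequency, and one quiet frequency bounds it. We develop this in two directions.

(a) **The bound can be learned online.** It yields coverage of $\Delta_t$ and a length guarantee for processes that may drift arbitrarily.

(b) **The bound is sharp.** When the spectral minimum is deep, even an exactly Gaussian observed law reveals nothing about the size of $\Delta_t-\tau$ beyond this second-moment bound. This is the main technical result.

> **Scope of Guarantees**
>
> - **Target:** the individual effect $\Delta_t$, on average over time. Under ergodicity the conditional average effect (CATE) is also covered asymptotically.
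> - **Assumptions:** independent randomisation with known probabilities, no carryover, and bounded fourth moments.
> - **Exact results:** the Gaussian identified set for $\operatorname{Var}\Delta_t$; for constant effects, the minimax length at every spectrum and the Gaussian length in the limit of a deep minimum.
> - **Not claimed:** optimality at every individual law, or validity with estimated propensities.

**Related work.** Lei and Candès (2021) and Alaa et al. (2023) give conformal intervals for individual effects under exchangeability. Tao et al. (2026) show that finite expected length is impossible when the propensity is unrestricted. Sharp bounds from the two marginal laws go back to Neyman (1923); see Fan and Park (2010), Aronow et al. (2014) and Zhang and Richardson (2025). Covariates tighten these bounds (Gadbury and Iyer, 2000; Ji et al., 2023). Section 5 shows that this route is not sharp for time series, even with all other observations as covariates. Callaway (2021) tightens the bounds in panels by assuming a stable copula.

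Several ingredients are borrowed.

- The spectral minimum as the largest white component appears in Pisarenko (1973) and Hillmer and Tiao (1982).
- For constant effects, our variance bound is the stationary form of the smallest-eigenvalue constraint on knockoffs (Barber and Candès, 2015; Candès et al., 2018; Bates et al., 2021).
- Adding a positive semidefinite form to remove unobservable products is standard in design-based variance estimation (Harshaw et al., 2021).
- We use the randomised Chebyshev inequality (Ramdas and Manole, 2023). Barber (2020) also obtains optimal lengths through randomised intervals.
- Our moving barrier adapts Batson et al. (2012) and its random version in Srivastava and Vershynin (2013).

**Contributions.** To our knowledge, the following are new.

- *Coverage and length:* online intervals for $\Delta_t$ whose squared length splits into forecast error, a spectral floor and an adaptation term (Theorem 1).
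- *Sharp bounds:* the identified set for the effect variance, and the minimax length (Theorem 2).
- *Gaussian optimality:* the limiting identified set for the law of $|\Delta_t-\tau|$, and the exact optimal constant (Theorem 3, Corollary 3).

## 2 Setup and Inferential Targets

### 2.1 Data and Causal Estimand

Let $\mathcal Z=(X_t,Y_t(0),Y_t(1))_t$ be any process of covariates and potential outcomes. We observe $X_t$, $W_t\in\{0,1\}$ and $Y_t=Y_t(W_t)$. An online procedure reports a possibly randomised set $C_t$ from $X_t$ and the earlier observations. We assess it by

$$\mathrm{Miss}_T=\frac1T\sum_{t=1}^T\mathbb P(\Delta_t\notin C_t),\qquad \mathrm{Len}_T=\frac1T\sum_{t=1}^T\mathbb E|C_t|,$$

where $|\cdot|$ is Lebesgue measure. The nominal level is $\alpha\in(0,1)$.

**A1 (Randomisation).** Given $\mathcal Z$, the $W_t$ are independent, with $\mathbb P(W_t=1\mid\mathcal Z)=e(X_t)\in[\eta,1-\eta]$ for a known function $e$ and some $\eta>0$.

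Write $\pi_t(1)=e(X_t)$ and $\pi_t(0)=1-e(X_t)$.

### 2.2 Objects

Fix working regressions $\mu_0,\mu_1$, which may be wrong. Let $\hat\tau_t$ be any forecast of $\Delta_t$ computed from $X_t$ and the earlier observations.

| Object | Definition | Status |
|---|---|---|
| $U_t(w)$ | $Y_t(w)-\mu_w(X_t)$ | Seen for $w=W_t$ |
| $D_t$ | $U_t(1)-U_t(0)$ | Latent |
| $\hat U_t(w)$ | $\mathbf 1\{W_t=w\}U_t(w)/\pi_t(w)$ | Computed |
| $\hat D_t$ | $\hat U_t(1)-\hat U_t(0)$ | Computed |
| $m_t$ | $\hat\tau_t-\mu_1(X_t)+\mu_0(X_t)$ | Computed |

Thus $\Delta_t-\hat\tau_t=D_t-m_t$. The usual doubly robust pseudo-outcome is $\hat D_t+\mu_1(X_t)-\mu_0(X_t)$.

**A2 (Moments).** $\mathbb EU_t(w)^4\le B^4$ and $\mathbb Em_t^4\le B^4$ for all $t,w$.

The algorithm does not need to know $B$.

### 2.3 The Spectral Floor

Suppose $U_t=(U_t(0),U_t(1))^\top$ is stationary. The matrices $\mathbb EU_{t+j}U_t^\top$ are the Fourier coefficients of a spectral measure. Let $F=(f_{vw})$ be the density of its absolutely continuous part with respect to $d\omega/2\pi$. Put $r=\{f_{00}f_{11}-(\operatorname{Im}f_{01})^2\}^{1/2}$ and

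$$\Gamma=2\operatorname*{ess\,inf}_\omega\,(r+\operatorname{Re}f_{01}),\qquad \Gamma'=2\operatorname*{ess\,inf}_\omega\,(r-\operatorname{Re}f_{01}).$$

We call $\Gamma$ the *spectral floor*.

The basic example has no covariates and a *constant effect*: $Y_t(1)=Y_t(0)+\tau$, where $Y_t(0)$ has spectral density $f$. Define

$$\lambda=\operatorname*{ess\,inf}f,\qquad \sigma_*^2=\Big(\int_{-\pi}^{\pi}\frac1f\,\frac{d\omega}{2\pi}\Big)^{-1},\qquad \varepsilon=\frac{\lambda}{\sigma_*^2}\quad(\text{when }\lambda>0).$$

Then $\Gamma=4\lambda$ and $\varepsilon\le1$. We call the minimum *deep* when $\varepsilon$ is small. Constancy is a property of the true law, and no procedure is allowed to assume it.

### 2.4 What the Data Cannot Distinguish

For lower bounds we drop the covariates. Let $P$ be a stationary law for $(Y_t(0),Y_t(1))_{t\in\mathbb Z}$. Let $\mathcal J(P)$ consist of the stationary laws under which $(Y_t(w_t))_t$ has the same distribution as under $P$, for every binary sequence $w$. These laws all generate the same observed process.

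Let $\mathrm{Len}^*(P)$ be the infimum of $\mathrm{Len}_T$ under $P$, over online procedures with $\mathrm{Miss}_T\le\alpha$ under every law in $\mathcal J(P)$. These procedures may know the observed law exactly. All our bounds on $\mathrm{Len}^*$ hold for every $T$. We write $z_p$ for the upper $p$-quantile of the standard normal law.

## 3 The Spectral Calibration Method

### 3.1 Cancelling the Unobserved Products

Split $T=KL$ periods into $K$ consecutive blocks $\mathcal B_k$ of length $L$. Stack the residuals of block $k$ into $\mathbf U_k\in\mathbb R^{2L}$, indexed by pairs $(t,w)$. For $R\ge1$ let

$$\mathcal A=\{A\succeq0:\ A_{(t,0),(t,1)}=1\text{ for all }t,\ \text{ all diagonal entries}\le R\}.$$

This set is nonempty, compact and convex. For $A\in\mathcal A$,

$$\sum_{t\in\mathcal B_k}D_t^2\le\sum_{t\in\mathcal B_k}D_t^2+\mathbf U_k^\top A\mathbf U_k. \tag{1}$$

The products $U_t(0)U_t(1)$ cancel on the right, and every remaining product can be estimated. Let $\hat G_k$ be the symmetric matrix with entries

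- $\hat U_s(v)\hat U_t(w)$ at position $((s,v),(t,w))$, for $s\ne t$;
- $\pi_t(w)\hat U_t(w)^2$ on the diagonal;
- zero at positions $((t,0),(t,1))$.

### 3.2 Algorithm

As in adaptive conformal inference (Gibbs and Candès, 2021), the width is adjusted by feedback. Here the feedback estimates the right side of (1).

> **Algorithm 1: Spectral calibration**
>
> **Input:** $\alpha,K,L,R$, a rate $\gamma\in(0,1/2]$ and a ridge $\rho>0$.
>
> Set $v_1=0$ and choose $A_1\in\mathcal A$. For $k=1,\dots,K$:
>
> 1. **Report.** For $t\in\mathcal B_k$, draw an independent uniform $Z_t$ on $[0,1]$. Output the closed interval
> $$C_t=\hat\tau_t\pm\sqrt{Z_t(v_k^++\rho)/\alpha}.$$
> 2. **Measure.** At the end of the block compute
> $$\hat g_k=\frac1L\Big\{\langle I+A_k,\hat G_k\rangle+\sum_{t\in\mathcal B_k}(m_t^2-2m_t\hat D_t)\Big\}.$$
> 3. **Update.** Set $v_{k+1}=(1-\gamma)v_k+\gamma\hat g_k$. Let $A_{k+1}$ be the Frobenius projection of $A_k-\hat G_k/(L\sqrt K)$ onto $\mathcal A$.

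Setting $Z_t=1$ gives a non-randomised version. It has the same coverage bound and $3/2$ times the expected length.

## 4 Theory

### 4.1 Main Results

Define

$$\mathrm{MSE}_T=\frac1T\sum_t\mathbb E(\Delta_t-\hat\tau_t)^2,\qquad \Gamma_T=\min_{A\in\mathcal A}\frac1T\sum_k\mathbb E\,\mathbf U_k^\top A\mathbf U_k,\qquad H=\frac{11LRB^2}{\eta}.$$

**Theorem 1 (Coverage and length).** *Under A1–A2, Algorithm 1 satisfies the following.*

*(i) Coverage of the latent effect:*

$$\mathrm{Miss}_T\le\alpha+\frac\gamma\alpha+\frac{\alpha}{\gamma K}\log\Big(1+\frac{9B^2}\rho\Big)+\frac{H\sqrt\gamma}\rho.$$

*(ii) Length decomposition:*

$$\mathrm{Len}_T^2\le\frac{16}{9\alpha}\Big\{\underbrace{\mathrm{MSE}_T}_{\text{forecast error}}+\underbrace{\Gamma_T}_{\text{floor}}+\underbrace{\rho+H\sqrt\gamma+\frac{8L^2R^2+2B^4/\eta^2}{\sqrt K}}_{\text{adaptation}}\Big\}.$$

*(iii) Take $L=R=\lceil\log K\rceil$, $\gamma=K^{-2/3}$ and $\rho=K^{-1/6}$, and let $K\to\infty$. The excess miscoverage bound and the adaptation term are $O(K^{-1/6}\log^2K)$. If $(U_t)$ is stationary, then $\limsup\Gamma_T\le\Gamma$.*

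For a stationary process with constant effect, the running mean of the pseudo-outcomes has $\mathrm{MSE}_T\to0$, because its summands have martingale-difference errors. The limiting length is then at most $\frac83\sqrt{\lambda/\alpha}$.

**Corollary 1 (CATE coverage).** *In the setting of part (iii), let $\mathcal Z$ be stationary and ergodic, and let $\hat\tau_t=\hat\tau(X_t)$ for a fixed function $\hat\tau$. With $\tau(x)=\mathbb E[\Delta_t\mid X_t=x]$,*

$$\limsup\frac1T\sum_t\mathbb P\{\tau(X_t)\notin C_t\}\le\alpha.$$

The next result shows that the floor cannot be lowered.

**Theorem 2 (Sharp bounds).** *Let $P$ be stationary with finite variances, and put $V=\operatorname{Var}_P\Delta_0$.*

*(i) Every $Q\in\mathcal J(P)$ has $\operatorname{Var}_Q\Delta_0\in[V-\Gamma',V+\Gamma]$, and $\mathrm{Len}^*(P)\le\frac43\sqrt{(V+\Gamma)/\alpha}$. If $P$ is Gaussian, every variance in this interval is attained.*

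*(ii) If $P$ is Gaussian, then*

$$\mathrm{Len}^*(P)\ge2z_{\alpha/2}\sqrt{s^2+\Gamma},\qquad s^2=\inf_w\operatorname{Var}_P\{\Delta_0\mid Y_t(w_t),\,t<0\}.$$

*(iii) For every spectral density $f$ and every $\alpha\le1/3$,*

$$\max_P\mathrm{Len}^*(P)=\frac83\sqrt{\lambda/\alpha},$$

*where $P$ ranges over stationary laws with a constant effect and spectral density $f$.*

At $\alpha=0.1$, part (ii) puts the limiting length of Algorithm 1 within a factor $1.29$ of the optimum for every Gaussian law with a constant effect.

The worst case in part (iii) is non-Gaussian. One might expect exactly Gaussian observations to rule it out and permit normal quantiles. They do not.

**Theorem 3 (Gaussian observations hide any symmetric effect).** *Let $P$ be Gaussian with constant effect $\tau$ and $\lambda>0$.*

*(i) Let $b\ge1$ and $0<\delta\le1/2$. Let $\nu$ be any symmetric law on $[-b,b]$ with variance at most $1-2\delta$. There is a stationary process $(Y_t(0),Y_t(1),\xi_t,I_t)$, with $I_t\in\{0,1\}$, such that:*

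- *the law of its potential outcomes belongs to $\mathcal J(P)$;*
- *$\xi_0\sim\nu$, and for every $w$ it is independent of $\big(I_0,(Y_t(w_t))_{t\ne0}\big)$;*
- *the following bounds hold:*

$$\mathbb P(I_0=0)\le\frac{36\,b\sqrt\varepsilon}{\delta^2},\qquad \mathbb P\big(I_0=1,\ \Delta_0\ne\tau+2\sqrt\lambda\,\xi_0\big)\le\frac{\delta^2}{b^2}.$$

*(ii) For every $\alpha\le1/3$,*

$$\big\{1-57(\varepsilon/\alpha)^{1/6}\big\}\,\frac83\sqrt{\lambda/\alpha}\ \le\ \mathrm{Len}^*(P)\ \le\ \frac83\sqrt{\lambda/\alpha}.$$

No regularity of $f$ is needed. The lower bound holds even if $C_t$ may use every observation except $Y_t$.

**Corollary 2 (All Gaussian spectra).** *There is a universal $c>0$ such that, for every Gaussian $P$ with a constant effect and every $\alpha\le1/3$,*

$$c\min\{\sigma_*,\sqrt{\lambda/\alpha}\}\le\mathrm{Len}^*(P)\le\min\{4z_{\alpha/4}\sigma_*,\ \tfrac83\sqrt{\lambda/\alpha}\}.$$

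**Corollary 3 (The limiting identified set).** *Let $P_n$ be as in Theorem 3, with $\varepsilon_n\to0$. Consider the laws of $|\Delta_0-\tau_n|/(2\sqrt{\lambda_n})$ under $Q_n\in\mathcal J(P_n)$. Their possible weak limits are exactly the laws on $[0,\infty)$ with second moment at most one.*

Lemmas 1 and 2 give Theorem 1. Lemmas 3 and 4 give Theorem 3. The corollaries are proved in Appendix A.

### 4.2 Preliminaries

We use four standard facts. For F1 and F3 see Rozanov (1967), and for F2 see Zygmund (2002, Chapter III).

**F1.** Real matrices $c_j$ with $c_{-j}=c_j^\top$ are the autocovariances of a stationary process if and only if they are the Fourier coefficients of a positive semidefinite matrix measure. The process can be chosen Gaussian.

**F2.** The Fejér means of a finite measure on the circle converge almost everywhere to the density of its absolutely continuous part.

**F3.** For a Gaussian series with spectral density $f$, the conditional variance of one value given the past is $\exp\int\log f\,d\omega/2\pi$. Given all other values it is $\sigma_*^2$.

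**F4** (Zinkevich, 2003). On a convex set of diameter $d$, projected gradient descent with step $\beta$ and linear losses $\langle\cdot,G_k\rangle$ has regret at most $d^2/(2\beta)+(\beta/2)\sum_k\|G_k\|^2$.

### 4.3 Lemma 1: Conservative Feedback

Let $\mathcal F_k$ be generated by $\mathcal Z$ and the treatments before block $k$. Put

$$c_k=\frac1L\sum_{t\in\mathcal B_k}(\Delta_t-\hat\tau_t)^2,\qquad g_k=c_k+\frac1L\mathbf U_k^\top A_k\mathbf U_k\ \ge\ c_k.$$

**Lemma 1.** *The error $\hat g_k-g_k$ is $\mathcal F_{k+1}$-measurable, has mean zero given $\mathcal F_k$, and has $L^2$ norm at most $H$.*

*Proof.* By A1, each entry of $\hat G_k$ outside the zeroed positions is conditionally unbiased for the corresponding entry of $\mathbf U_k\mathbf U_k^\top$. Hence, for any $\mathcal F_k$-measurable $A\in\mathcal A$,

$$\begin{aligned}\mathbb E[\langle I+A,\hat G_k\rangle\mid\mathcal F_k]&=\|\mathbf U_k\|^2+\mathbf U_k^\top A\mathbf U_k-2\sum_tU_t(0)U_t(1)\\&=\sum_tD_t^2+\mathbf U_k^\top A\mathbf U_k.\end{aligned} \tag{2}$$

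Also, $m_t(\hat D_t-D_t)$ has mean zero given $\mathcal Z$ and the treatments before $t$. Expanding $(D_t-m_t)^2$ proves the claim about the mean.

Every entry of $\hat G_k$ has second moment at most $B^4/\eta^2$, so

$$\mathbb E\|\hat G_k/L\|_F^2\le4B^4/\eta^2. \tag{3}$$

Since $\|I+A_k\|_F\le\operatorname{tr}(I+A_k)\le4LR$, the matrix term contributes at most $8LRB^2/\eta$ to the norm. Since $\mathbb E\,m_t^2(\hat D_t-D_t)^2\le2B^4/\eta$, the other term contributes at most $3B^2/\eta$. ∎

### 4.4 Lemma 2: Tracking Without Stationarity

For any sequence $(x_k)$, write $\bar x_1=0$ and $\bar x_{k+1}=(1-\gamma)\bar x_k+\gamma x_k$.

**Lemma 2.** *For all nonnegative $x_k$ and all real $v_k$,*

$$\frac1K\sum_{k=1}^K\min\Big\{1,\frac{\alpha x_k}{v_k^++\rho}\Big\}\le\alpha+\frac\gamma\alpha+\frac\alpha{\gamma K}\log\Big(1+\frac{\bar x_{K+1}}\rho\Big)+\frac1{K\rho}\sum_{k=1}^K(\bar x_k-v_k)^+.$$

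*Proof.* Put $y_k=\min\{1/\alpha,\ (x_k+\rho)/(\bar x_k+\rho)\}$. The $k$th summand is at most

$$\alpha y_k\max\Big\{1,\frac{\bar x_k+\rho}{v_k^++\rho}\Big\}\le\alpha y_k+\frac{(\bar x_k-v_k)^+}\rho.$$

Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,

$$\log\frac{\bar x_{k+1}+\rho}{\bar x_k+\rho}\ge\log\{1+\gamma(y_k-1)\}\ge\gamma(y_k-1)-\frac{\gamma^2}{\alpha^2}.$$

Sum over $k$ and multiply by $\alpha/(\gamma K)$. ∎

### 4.5 Lemma 3: Splitting a Gaussian

Theorem 3 needs observed laws that agree exactly. A normal approximation is not enough, because a long series detects any fixed discrepancy. Yet by Cramér's (1936) theorem, a Gaussian variable has no independent non-Gaussian summand.

We get around this by borrowing a large Gaussian variance $S$. Usually we can split off a two-point variable and return the unused variance in exactly Gaussian form. Occasionally we lose all of $S$, but the probability of this is of order $S^{-2}$.

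**Lemma 3.** *Let $0\le d^2\le S/5$ and $\kappa=3d^4/S^2$. Let $\mathrm{Rad}(d)$ be uniform on $\{-d,d\}$. There is a probability law $\mathcal R_d$ such that*

$$N(0,S)=(1-\kappa)\,\{N(0,S-d^2)*\mathrm{Rad}(d)\}+\kappa\,\mathcal R_d.$$

*Proof.* Assume $d\ne0$. Rescale so that $S=1$, and put $v=d^2\le1/5$. With $y=xd/(1-v)$, the ratio at $x$ of the convolution density to the standard normal density is

$$\Big\{(1-v)^{-1/2}e^{-v/(2(1-v))}\Big\}\,e^{q(y)},\qquad q(y)=\log\cosh y-\frac{(1-v)y^2}2.$$

The factor in braces is at most one, because $-\log(1-v)\le v/(1-v)$.

On $[0,1]$ we have $\tanh y\le y-y^3/3+2y^5/15\le y-y^3/5$. Moreover, $\tanh(y)/y$ decreases on $(0,\infty)$. So $q'(y)\le0$ for $y\ge\sqrt{5v}$. For $|y|\le\sqrt{5v}$, the bound $\log\cosh y\le y^2/2$ gives $q(y)\le5v^2/2$.

As $q$ is even, the ratio is everywhere at most $e^{5v^2/2}\le(1-3v^2)^{-1}$. The remainder is therefore a nonnegative measure of mass $\kappa$. ∎

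### 4.6 Lemma 4: Extracting Noise from a Gaussian Vector

For $w\in\{0,1\}^n$, write $Y^w=(Y_t(w_t))_{t\le n}$. Let $Y^w_{-t}$ omit coordinate $t$.

**Lemma 4.** *Let $\Sigma\succeq I$ be an $n\times n$ matrix with $\operatorname{tr}\Sigma^{-1}\le\varepsilon n$. Let $\nu,b,\delta$ be as in Theorem 3. There are random variables $(Y_t(0),Y_t(1),\xi_t,I_t)_{t\le n}$, with $I_t\in\{0,1\}$, such that:*

*(a) $Y^w\sim N(0,\Sigma)$ for every $w$;*

*(b) $\xi_t\sim\nu$, and $\xi_t$ is independent of $(I_t,Y^w_{-t})$, for every $t,w$;*

*(c) $\mathbb P\{I_t=1,\ Y_t(1)-Y_t(0)\ne2\xi_t\}\le\delta^2/b^2$ for every $t$;*

*(d) $n^{-1}\sum_t\mathbb P(I_t=0)\le36b\sqrt\varepsilon/\delta^2$.*

*Proof.* We visit coordinates one at a time and apply Lemma 3 at each. Steps 1 and 2 show that any feasible visiting rule gives (a)–(c). Steps 3 and 4 construct a rule that reaches almost all coordinates.

**Step 1: One draw.** Set $S=5b^2/\delta$. A *draw* begins with $\xi\sim\nu$.

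- With probability $1-3\xi^4/S^2$ it succeeds. Its *charge* is $s=\xi^2$, and its values are $x(1)=\xi$ and $x(0)=-\xi$.
- Otherwise it fails. Its charge is $s=S$, and $x(0)=x(1)$ is sampled from $\mathcal R_{|\xi|}$.

Condition on $|\xi|$ and use the symmetry of $\nu$. For an independent standard normal $N$, Lemma 3 gives

$$x(w)+\sqrt{S-s}\,N\sim N(0,S),\qquad w=0,1. \tag{4}$$

The failure probability is at most $3b^2/S^2\le\delta^2/b^2$. The charge satisfies

$$0\le s\le S,\qquad \mathbb Es\le(1-2\delta)(1+3b^2/S)\le1-\delta. \tag{5}$$

**Step 2: Exactness.** Let $\Lambda$ be the diagonal matrix of charges so far, initially zero. Using only previous draws, the rule either stops or selects an unvisited $t$ with

$$\Sigma-\Lambda-Se_te_t^\top\succeq0. \tag{6}$$

It then makes a fresh draw $(\xi_t,s_t,x_t(0),x_t(1))$ and adds $s_te_te_t^\top$ to $\Lambda$. This keeps $\Sigma-\Lambda\succeq0$.

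On stopping, sample $G\sim N(0,\Sigma-\Lambda)$ given all draws, and set $Y_t(w)=G_t+x_t(w)$. Visited coordinates have $I_t=1$. Unvisited ones have $I_t=0$, $x_t(w)=0$, and an independent $\xi_t\sim\nu$. Property (c) is immediate.

Fix $w$. We claim that, at any stage and given the draws so far,

$$Y^w-\sum_{t\text{ visited}}x_t(w_t)e_t\sim N(0,\Sigma-\Lambda). \tag{7}$$

This holds on stopping. Argue backwards, and suppose $t$ is visited next. Given also the draw at $t$, the induction hypothesis says that the vector in (7) is distributed as

$$G'+\big\{x_t(w_t)+\sqrt{S-s_t}\,N\big\}e_t,\qquad G'\sim N(0,\Sigma-\Lambda-Se_te_t^\top), \tag{8}$$

with $G'$ and $N$ independent. Averaging over the draw and applying (4) proves (7). At the initial stage, (7) is (a).

In (8), the law of the coordinates other than $t$ does not depend on the draw at $t$. So, given any history after which $t$ is visited next, $\xi_t$ has law $\nu$ and is independent of $Y^w_{-t}$. The same is true given any complete history in which $t$ is never visited. These histories partition the sample space and determine $I_t$. This proves (b).

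**Step 3: The visiting rule.** Put $a=\sqrt{\varepsilon/(\delta S)}$. If $Sa>1/2$, the bound in (d) exceeds one and we may stop at once. So assume $Sa\le1/2$.

Let $p_t=\Sigma^{-1/2}e_t$, and maintain the matrix

$$M=\sum_{t\text{ visited}}s_tp_tp_t^\top+(1-\delta)\sum_{t\text{ unvisited}}p_tp_t^\top$$

together with a barrier $u$. Initially $M=(1-\delta)\Sigma^{-1}$ and $u=1-\delta/2$, so $M\prec uI$. Define

$$\ell_t=p_t^\top(uI-M)^{-1}p_t.$$

If some unvisited $t$ has $\ell_t\le a$, visit the first such $t$. Otherwise raise $u$ continuously until one does. Stop when $u$ reaches one or every coordinate has been visited.

At a visit, $S\ell_t\le1/2$, and hence

$$M+Sp_tp_t^\top\prec uI\preceq I.$$

Since $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}\preceq M$, this implies (6). It also shows that $M\prec uI$ after the visit.

**Step 4: Few coordinates are missed.** Consider the potential

$$\Psi=-\log\det(I-M/u)\ge0.$$

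Using $-\log(1-x)\le x/(1-x)$, its initial value is at most $2\operatorname{tr}\Sigma^{-1}/\delta\le2\varepsilon n/\delta$.

A visit adds $\theta p_tp_t^\top$ to $M$, where $\theta=s_t-(1-\delta)$. Since $|\theta|\ell_t\le Sa\le1/2$, it changes $\Psi$ by

$$-\log(1-\theta\ell_t)\le\theta\ell_t+\theta^2\ell_t^2.$$

By (5), $\mathbb E\theta\le0$ and $\mathbb E\theta^2\le S+1\le2S$. The conditional expected change is thus at most $2Sa^2=2\varepsilon/\delta$. There are at most $n$ visits.

Let $n_0$ be the number of coordinates never visited. While $u$ is rising, at least $n_0$ coordinates are unvisited, and each has $\ell_t>a$. Therefore

$$-\frac{\partial\Psi}{\partial u}=\frac1u\operatorname{tr}\{M(uI-M)^{-1}\}\ge(1-\delta)\sum_{t\text{ unvisited}}\ell_t\ge\frac{an_0}2.$$

If $n_0>0$, the barrier rises by $\delta/2$ in total. So in all cases its movement lowers $\Psi$ by at least $a\delta n_0/4$. The final potential is nonnegative, which gives

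$$\frac{a\delta}4\,\mathbb En_0\le\frac{4\varepsilon n}\delta.$$

Thus $\mathbb En_0/n\le16\varepsilon/(a\delta^2)=16\sqrt5\,b\sqrt\varepsilon/\delta^2$, proving (d). ∎

### 4.7 Proof of Theorem 1

The difference $v_k-\bar g_k$ is a weighted sum of the martingale differences in Lemma 1. The squared weights sum to at most $\gamma$, so

$$\mathbb E|v_k-\bar g_k|\le H\sqrt\gamma. \tag{9}$$

**Part (i).** Integrating over $Z_t$, the probability of a miss at $t\in\mathcal B_k$ is

$$\min\{1,\ \alpha(\Delta_t-\hat\tau_t)^2/(v_k^++\rho)\}.$$

By concavity, its block average is at most $\min\{1,\alpha c_k/(v_k^++\rho)\}$. Apply Lemma 2 with $x_k=c_k$ and take expectations. Since $\bar c_k\le\bar g_k$, (9) bounds the last term. Jensen's inequality and $\mathbb E\bar c_{K+1}\le9B^2$ bound the logarithm.

**Part (ii).** As $\mathbb E\sqrt{Z_t}=2/3$, Jensen's inequality gives

$$\mathrm{Len}_T^2\le\frac{16}{9\alpha}\Big(\rho+\frac1K\sum_k\mathbb Ev_k^+\Big).$$

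The $g_k$ are nonnegative, so $\sum_k\bar g_k\le\sum_kg_k$. With (9), this yields

$$\frac1K\sum_k\mathbb Ev_k^+\le H\sqrt\gamma+\mathrm{MSE}_T+\frac1T\sum_k\mathbb E\,\mathbf U_k^\top A_k\mathbf U_k.$$

Let $A$ attain $\Gamma_T$. By (2), the last term equals $\Gamma_T+K^{-1}\sum_k\mathbb E\langle A_k-A,\hat G_k/L\rangle$. The set $\mathcal A$ has diameter at most $4LR$. Fact F4 and (3) bound the second summand by $(8L^2R^2+2B^4/\eta^2)/\sqrt K$.

**Part (iii).** The remainder rates follow by substitution.

Take a frequency $\omega$ and $a\in\mathbb C^2$ with $\operatorname{Re}(\bar a_0a_1)=1$. The quadratic form $|\sum_{t\le L}e^{-it\omega}a^*U_t|^2$ has its matrix in $\mathcal A$ once $R\ge\max_w|a_w|^2$. Its expectation divided by $L$ is a Fejér mean. By F2, for almost every $\omega$ and all such $a$,

$$\limsup\Gamma_T\le a^*F(\omega)a.$$

Write $\bar a_0a_1=1+iy$. For fixed $y$, the infimum of the right side is

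$$2\sqrt{(1+y^2)f_{00}f_{11}}+2\operatorname{Re}f_{01}-2y\operatorname{Im}f_{01}.$$

Its infimum over $y$ is $2(r+\operatorname{Re}f_{01})$. Take the essential infimum over $\omega$. ∎

### 4.8 Proof of Theorem 2

**Part (i).** Any $Q\in\mathcal J(P)$ has the same means and covariances as $P$, except that $\operatorname{Cov}(Y_t(0),Y_t(1))$ may change by a constant $c$. This adds $c$ to the off-diagonal entries of $F$ and leaves the singular part of the spectral measure unchanged. The result is positive semidefinite exactly when $|\operatorname{Re}f_{01}+c|\le r$ almost everywhere, that is, when

$$-\Gamma/2\le c\le\Gamma'/2.$$

Since $\operatorname{Var}_Q\Delta_0=V-2c$, the variance bounds follow. The interval $\mathbb E\Delta_0\pm\sqrt{Z_t(V+\Gamma)/\alpha}$ is then valid throughout $\mathcal J(P)$ and has the stated length.

If $P$ is Gaussian, F1 supplies a Gaussian law for each such $c$. No sequence $(Y_t(w_t))_t$ involves the changed covariance, so this law lies in $\mathcal J(P)$.

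**Part (ii).** Take the Gaussian law with $c=-\Gamma/2$. It adds $\Gamma$ to $\operatorname{Var}\Delta_t$. Given the treatments, it changes neither the covariances among earlier observations nor their covariances with $\Delta_t$. So, given the observed past, $\Delta_t$ is normal with variance at least $s^2+\Gamma$, which we may assume positive.

Let $\Phi$ be the standard normal distribution function. The conditional coverage of $C_t$ is at most $2\Phi\{|C_t|/(2\sqrt{s^2+\Gamma})\}-1$. This is concave in $|C_t|$. Average over $t$ and the data, and apply Jensen's inequality.

**Part (iii).** Part (i) gives the upper bound, so assume $\lambda>0$. Let

$$\nu_b=(1-3\alpha)\,\delta_0+3\alpha\,\mathrm{Unif}[-b,b].$$

This law has variance $\alpha b^2$. For $\xi\sim\nu_b$ and any fixed set $C$,

$$\mathbb P(\tau+2\sqrt\lambda\,\xi\notin C)\ge3\alpha\Big(1-\frac{|C|}{4b\sqrt\lambda}\Big). \tag{10}$$

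Take $b=\alpha^{-1/2}$. Let the $\xi_t$ be i.i.d. with law $\nu_b$, and let $G$ be an independent Gaussian series with spectral density $f-\lambda$. Define

$$\begin{aligned}P:&\quad Y_t(w)=w\tau+G_t+\sqrt\lambda\,\xi_t,\\ Q:&\quad Y_t(w)=w\tau+G_t+(2w-1)\sqrt\lambda\,\xi_t.\end{aligned}$$

Then $P$ has a constant effect and spectral density $f$, and $Q\in\mathcal J(P)$ by symmetry. Under $Q$, the effect $\Delta_t=\tau+2\sqrt\lambda\,\xi_t$ is independent of $C_t$. Validity and (10) force $\mathrm{Len}_T\ge\frac23\cdot4b\sqrt\lambda=\frac83\sqrt{\lambda/\alpha}$. ∎

### 4.9 Proof of Theorem 3

**Part (i).** Centre both arms and rescale so that $\lambda=1$. The covariance matrix $\Sigma_n$ of $n$ consecutive outcomes satisfies $\Sigma_n\succeq I$. The entry $(\Sigma_n^{-1})_{tt}$ is the reciprocal of the conditional variance of outcome $t$ given the other $n-1$. By F3 it is at most $1/\sigma_*^2=\varepsilon$. So Lemma 4 applies.

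Extend its output by zeros outside $\{1,\dots,n\}$, and move the origin to an independent uniform index in that set. The resulting laws on $(\mathbb R^3\times\{0,1\})^{\mathbb Z}$ are tight, because their coordinate marginals are tight. Any subsequential weak limit is stationary.

A fixed finite window falls inside the original $n$ coordinates with probability tending to one. Hence the Gaussian laws in (a), and the law and independence in (b), pass to the limit. The events $\{I_0=0\}$ and $\{I_0=1,\Delta_0\ne2\xi_0\}$ are open, so the bounds (d) and (c) pass to the limit as well. Finally, restore the means and the scale.

**Part (ii).** The upper bound is Theorem 2(i). For the lower bound put $\delta=(\varepsilon/\alpha)^{1/6}$. We may assume $\delta<1/57$. Apply part (i) with $\nu=\nu_b$ and $b^2=(1-2\delta)/\alpha\ge1$. The two exceptional probabilities are at most $36\delta$ and $2\alpha\delta^2$.

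Conditioning on the treatments shows that $\xi_t$ is independent of $(I_t,C_t)$. By (10), any valid procedure therefore satisfies

$$\alpha\ge\mathrm{Miss}_T\ge3\alpha\Big(1-36\delta-\frac{\mathrm{Len}_T}{4b\sqrt\lambda}\Big)-2\alpha\delta^2.$$

The length is the same under this law as under $P$. Rearranging gives

$$\mathrm{Len}_T\ge\frac83\sqrt{\frac\lambda\alpha}\,\sqrt{1-2\delta}\,(1-54\delta-\delta^2)\ge\frac83\sqrt{\frac\lambda\alpha}\,(1-57\delta).\qquad∎$$

## 5 Worked Examples

Consider a Gaussian law with a constant effect. Suppose conditioning on other observations leaves both arms with variance $v$. The conditional Fréchet bound on the effect variance is then $4v$, obtained by giving the two residuals opposite signs.

The table lists $v$ for each kind of adjustment, together with the value that gives the sharp bound. The first model is an AR(1) series with unit variance and coefficient $\phi\in[0,1)$. The second is a Gaussian version of the bid–ask model of Roll (1984), namely $\sqrt\lambda\,N_t+\zeta_t-\zeta_{t-1}$ with independent standard normal terms.

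| Bound | Functional of $f$ | AR(1) | Bid–ask model |
|---|---|---|---|
| Marginal laws | Arithmetic mean | $1$ | $2+\lambda$ |
| Given the past | Geometric mean | $1-\phi^2$ | $(2+\lambda+\sqrt{\lambda^2+4\lambda})/2$ |
| Given past and future | Harmonic mean | $(1-\phi^2)/(1+\phi^2)$ | $\sqrt{\lambda^2+4\lambda}$ |
| **Sharp** | **Minimum** | $(1-\phi)/(1+\phi)$ | $\lambda$ |

**Persistence.** Take $\phi=0.95$, fair treatments and $\alpha=0.1$. The ideal interval for the pseudo-outcome, without lagged adjustment, has length $6.58$. Spectral calibration covers the effect itself, with limiting length at most about $1.35$. No valid online method can go below $1.05$.

**Bid–ask noise.** Let $\lambda\to0$, as when microstructure noise dominates at high frequency. The sharp variance bound improves on every regression adjustment by an unbounded factor. Here $\varepsilon\sim\sqrt\lambda/2$. By Theorem 3, spectral calibration is asymptotically optimal, including its constant.

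**Point identification.** Let $f(\omega)=|\omega|^{1/2}$. Then $\sigma_*>0$, so no outcome can be reconstructed from the others. Yet $\lambda=0$, so every law in $\mathcal J(P)$ has $\Delta_t=\tau$ almost surely. The observed law certifies that all individual effects are equal.

## 6 Discussion

### 6.1 Limitations

**Design.** A1 is stronger than the period-by-period unconfoundedness assumed by Koukorinis and Silva (2026). The outcome regressions may be arbitrary, but the propensities must be known. Outcome-adaptive assignment and carryover are excluded.

**Optimality.** A particular non-Gaussian law may allow shorter intervals than its spectrum suggests. For Gaussian laws the exact constant is open when $\varepsilon/\alpha$ is not small. The lower bounds concern individual effects, and we claim no optimality for the CATE.

**Finite samples.** Coverage is averaged over time and carries the explicit remainder in Theorem 1. We have not optimised that remainder or the constants in Theorem 3.

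### 6.2 Summary

In a randomised time series, dependence limits how the two potential outcomes can be coupled, and the spectral floor measures that limit. One online method learns the floor while covering the latent effects under arbitrary drift. For constant effects its limiting length is minimax at every spectrum. When the spectral minimum is deep, it cannot be improved even with full knowledge of a Gaussian observed law.

## Appendix A: Proof Details

### A.1 Proof of Corollary 1

Repeat the proof of Theorem 1(i), with $x_k$ the block average of $\{\tau(X_t)-\hat\tau(X_t)\}^2$. Conditional Jensen gives $\mathbb Ex_k\le\mathbb Ec_k\le9B^2$. Also,

$$(\bar x_k-v_k)^+\le(\bar x_k-\bar c_k)^++|\bar g_k-v_k|.$$

We need to handle the division by the shrinking ridge $\rho$ in Lemma 2. Put $d=\mathbb E\{\Delta_0-\tau(X_0)\}^2$. If $d=0$, then $x_k=c_k$ almost surely, and Theorem 1 applies directly.

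Suppose $d>0$. The stationary ergodic sequence

$$h_t=\{\tau(X_t)-\hat\tau(X_t)\}^2-\{\Delta_t-\hat\tau(X_t)\}^2$$

has mean $-d$. The difference $\bar x_k-\bar c_k$ is a weighted sum of earlier $h_t$. The weights do not increase with the lag, are at most $\gamma$, and total $1-(1-\gamma)^{k-1}$.

Let $\epsilon_j=\mathbb E|j^{-1}\sum_{t\le j}(h_t+d)|$, which tends to zero by the ergodic theorem. For any $J$, summation by parts bounds the $L^1$ norm of the centred weighted sum by $J\gamma\sup_j\epsilon_j+\sup_{j>J}\epsilon_j$. So this norm tends to zero uniformly in $k$. For $k>1+1/\gamma$ the mean is at most $-d/2$. Hence

$$\frac1K\sum_k\mathbb P(\bar x_k>\bar c_k)\to0.$$

Each summand on the left of Lemma 2 is at most one. Its proof therefore allows $(\bar x_k-v_k)^+/\rho$ to be truncated at one. The truncated term is at most $\mathbf 1\{\bar x_k>\bar c_k\}+|\bar g_k-v_k|/\rho$. Its average expectation tends to zero by the last display and (9). ∎

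### A.2 Proof of Corollary 2

The bound $\frac83\sqrt{\lambda/\alpha}$ is Theorem 2(i), and it settles the case $\lambda=0$. Assume $\lambda>0$.

Under any $Q\in\mathcal J(P)$, let $\tilde Y$ be the linear interpolant of $Y_0(0)$ from $(Y_t(0))_{t\ne0}$. Both $Y_0(0)-\tilde Y$ and $Y_0(1)-\tau-\tilde Y$ involve one arm per period. Each is therefore $N(0,\sigma_*^2)$ by F3. A union bound shows that $\tau\pm2z_{\alpha/4}\sigma_*$ is valid.

For the lower bound, put $c_0=114^{-6}$ and note that $\mathrm{Len}^*$ does not increase with $\alpha$.

- If $\varepsilon\le c_0\alpha$, Theorem 3(ii) gives $\mathrm{Len}^*\ge\frac43\sqrt{\lambda/\alpha}$.
- If $c_0\alpha<\varepsilon\le c_0/3$, the same result at level $\varepsilon/c_0$ gives $\mathrm{Len}^*\ge\frac43\sqrt{c_0}\,\sigma_*$.
- If $\varepsilon>c_0/3$, Theorem 2(ii) gives $\mathrm{Len}^*\ge4z_{1/6}\sqrt{c_0/3}\,\sigma_*$. ∎

### A.3 Proof of Corollary 3

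Every $Q_n$ has $\mathbb E\Delta_0=\tau_n$ and $\operatorname{Var}\Delta_0\le4\lambda_n$. By Fatou's lemma, every weak limit has second moment at most one.

Conversely, let $\zeta\ge0$ have $\mathbb E\zeta^2\le1$. For large $n$, put $\delta_n=\varepsilon_n^{1/8}$ and $b_n=\varepsilon_n^{-1/8}$. Apply Theorem 3(i) to the symmetrised law of $\sqrt{1-2\delta_n}\min(\zeta,b_n)$. Both exceptional probabilities tend to zero, so $|\Delta_0-\tau_n|/(2\sqrt{\lambda_n})$ converges in law to $\zeta$. ∎
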